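\documentclass[reqno]{amsart}
\usepackage[margin=1.4in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\widetilde{\mathcal{P}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Approximation of Tame Functions via Bisection]{Piecewise Polynomial Approximation of Tame Functions\\ via Bisection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bareilles, Aspman, N\v{e}me\v{c}ek and Mare\v{c}ek bound the error of approximating a tame Lipschitz function of $n$ variables, by polynomials of degree $N$ on the leaves of a tree of depth $l$, by $C_1N^{-m}+C_2l^{-2/(n-1)}$. We prove this theorem in a few lines, by bisecting a cube and applying the Weierstrass theorem. The proof gives $C_2=1$ and applies to every Lipschitz function on every compact set. As a separate complement, we show that for tame Lipschitz functions the same rate is attained by trees that use only $l$ hyperplanes in total.
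\end{abstract}

\maketitle

\section{Introduction}

A function is called \emph{tame} if it is definable in an o-minimal structure. Semialgebraic functions are tame, and so are neural networks with the usual activations. Since a tame function is smooth on each of finitely many cells, it is natural to approximate it by piecewise polynomials.

Bareilles, Aspman, N\v{e}me\v{c}ek and Mare\v{c}ek \cite{BANM} do so with the class $\PP_N^l(A)$ of functions on $A\subset\R^n$ that are polynomial of degree at most $N$ on each leaf of a depth-$l$ tree of affine splits. Their main result \cite[Theorem~1]{BANM} concerns a tame Lipschitz function $f$ on a connected compact set $A$, any two points of which are joined in $A$ by an arc of length at most a constant times their distance. It states that, for all integers $l\ge1$, $N\ge1$ and $m>1$,
\begin{equation}\label{eq:source}
  \inf_{p\in\PP_N^l(A)}\|f-p\|_{\infty,A}\le C_1N^{-m}+C_2\,l^{-\frac{2}{n-1}},
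\end{equation}
with $C_1=C_1(n,m,A,f)$ and $C_2=C_2(n,m,f)$.

We observe that \eqref{eq:source} can be proved without locating the nonsmooth points of $f$. Every $n$ levels of the tree suffice to halve the diameter of all pieces at once. Piecewise constant functions therefore already have an error that is exponentially small in $l$.

\medskip
\noindent\textbf{Related work.}
The only earlier proof of \eqref{eq:source} that we know is the original one \cite[Appendix~B]{BANM}. It solves two problems:
\begin{enumerate}
  \item[(i)] placing the splits near the nonsmooth set, by cell decomposition and the piecewise linear approximation of isomanifolds;
  \item[(ii)] approximating $f$ on each piece, by Fefferman's extension operator and a multivariate Jackson theorem.
\end{enumerate}
Step (i) is carried out under an additional hypothesis on the strata \cite[Assumption~1]{BANM}. Step (ii) uses the $\mathcal C^m$ norms of $f$ on the cells, which can be infinite, as for $|x_1|^{3/2}$ on $[-1,1]^n$. Our proof needs neither step.

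In approximation theory, piecewise polynomials on dyadic cubes are classical \cite{BS,DeVore,CM}, and we claim no novelty for the bisection estimate of Lemma~\ref{lem:bisect}. Splitting the coordinates in cyclic order is the rule of $k$-d trees \cite{Bentley}.

In machine learning, Li, Lin and Xu \cite{LLX} and Li, Xu and Yan \cite{LXY} approximate $\mathcal C^2$ functions by trees with affine leaves. They relate the error to the depth through the diameter of the leaves, and the remark that about $n$ levels halve this diameter appears in \cite{LLX}. Kinn and Petersen \cite{KP} obtain $L^p$ rates for the approximation of definable sets and maps by ReLU networks, under an extension assumption on the cells.

\medskip
\noindent\textbf{Our contributions.}
We give:
\begin{itemize}
  \item a short proof of \eqref{eq:source} with $C_2=1$, which uses neither tameness nor the connectivity assumptions on $A$ (Theorem~\ref{th:main});
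  \item a proof that the same rate holds for a smaller class of trees, with a single hyperplane per level (Theorem~\ref{th:level}).
\end{itemize}
The entire proof of \eqref{eq:source} is in Section~\ref{sec:main}. Section~\ref{sec:level} and the appendices concern only the second item, which goes beyond the statement in \cite{BANM}.

\medskip
\noindent\textbf{Notation.}
The Euclidean norm is $\|\cdot\|$, and $\|f\|_{\infty,A}=\sup_{x\in A}|f(x)|$. A function $f$ is $K$-Lipschitz on $A$ if $|f(x)-f(y)|\le K\|x-y\|$ for all $x,y\in A$. Degree means total degree, and $A$ is always nonempty.

\section{Background on regression trees}

We use the approximating class of \cite[Definition~2]{BANM}.

\begin{definition}[Tree partitions]
A \emph{tree of depth $l$} is a complete binary tree with $2^l$ leaves, in which each branching node $t$ carries a pair $(a_t,b_t)\in\R^n\times\R$. A point $x$ at node $t$ moves to the left child if $a_t^\top x<b_t$, and to the right child otherwise. The \emph{piece} of a leaf is the set of points that reach it from the root. It is an intersection of $l$ halfspaces.
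\end{definition}

\begin{definition}[Piecewise polynomials]
A function $p:A\to\R$ belongs to $\PP_N^l(A)$ if there is a tree of depth $l$ on each piece of which $p$ agrees with a polynomial of degree at most $N$. We write
\[
  E_{N,l}(f)=\inf_{p\in\PP_N^l(A)}\|f-p\|_{\infty,A}.
\]
\end{definition}

Thus every node has its own split, and $p$ need not be continuous. The same holds for the trees computed by the integer program of \cite[Section~4]{BANM}.

The only result that we quote in Section~\ref{sec:main} to prove \eqref{eq:source} is the \emph{Weierstrass theorem}: a continuous real function on a compact subset of $\R^n$ is a uniform limit of polynomials.

\section{Approximation of Lipschitz functions}\label{sec:main}

\begin{theorem}[Main result]\label{th:main}
Let $n\ge2$, let $A\subset\R^n$ be compact, and let $f:A\to\R$ be $K$-Lipschitz. Then, for all integers $l\ge1$, $N\ge1$ and $m>1$,
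\[
  E_{N,l}(f)\le C_1N^{-m}+l^{-\frac{2}{n-1}},
\]
where $C_1$ depends only on $n$, $m$, $A$ and $f$.
\end{theorem}

This contains \cite[Theorem~1]{BANM}, where the condition $n\ge2$ is implicit in the exponent (see Remark~\ref{rem:one}). The proof rests on one estimate.

\begin{lemma}[Bisection]\label{lem:bisect}
If $f$ is $K$-Lipschitz on a bounded set $A\subset\R^n$, then for all $l\ge1$ and $N\ge0$,
\begin{equation}\label{eq:bisect}
  E_{N,l}(f)\le 2\sqrt n\,K\diam(A)\,2^{-l/n}.
\end{equation}
\end{lemma}

\begin{proof}
Assign to the root an axis-parallel cube of side $\diam(A)$ that contains $A$. At each node, cut the current box in half and pass the halves to the children. Cut across the first coordinate on the first level, across the second on the next, and so on cyclically. After $l$ levels, every side has been halved at least $\lfloor l/n\rfloor$ times. Hence each piece meets $A$ in a set of diameter at most $2\sqrt n\diam(A)\,2^{-l/n}$. On each piece that meets $A$, let $p$ be the constant $f(z)$, for some point $z$ of $A$ in that piece. The Lipschitz inequality gives \eqref{eq:bisect}.
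\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\alpha=2/(n-1)$. Choose $l_0\ge1$ such that the right side of \eqref{eq:bisect} is at most $l^{-\alpha}$ for all $l\ge l_0$. By the Weierstrass theorem, there are an integer $N_0\ge1$ and a polynomial $q$ of degree at most $N_0$ with $\|f-q\|_{\infty,A}\le l_0^{-\alpha}$. Set $C_1=N_0^m\|f\|_{\infty,A}$.
\begin{itemize}
  \item If $l\ge l_0$, Lemma~\ref{lem:bisect} gives $E_{N,l}(f)\le l^{-\alpha}$.
  \item If $l<l_0$ and $N\ge N_0$, use $q$ on every piece: $E_{N,l}(f)\le l_0^{-\alpha}\le l^{-\alpha}$.
  \item If $N<N_0$, use $0$ on every piece: $E_{N,l}(f)\le\|f\|_{\infty,A}\le C_1N^{-m}$.\qedhere
\end{itemize}
\end{proof}

\begin{remark}[Explicit constants]\label{rem:const}
The Weierstrass theorem serves only to make $C_2$ independent of $A$. If the domain is regarded as part of $f$, then Lemma~\ref{lem:bisect} alone proves \eqref{eq:source}, with
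\[
  C_1=0,\qquad C_2=3n^{5/2}K\diam(A).
\]
Indeed, $t^22^{-t}\le 3/2$ for $t\ge0$, and $l^{-2}\le l^{-2/(n-1)}$.
\end{remark}

\begin{remark}[Dimension one]\label{rem:one}
The proof works unchanged for every $n\ge1$ and every exponent $\alpha>0$. For $n=1$ the exponent in \eqref{eq:source} is undefined, and the second term cannot simply be dropped. Take $f(x)=\dist(x,\mathbb Z)$ on $[-\frac12,\frac72]$ and $l=2$. The three split points miss one of the four intervals $(j-\frac12,j+\frac12)$, $0\le j\le3$. There $f(x)=|x-j|$, so Bernstein's lower bound for the absolute value \cite{Bernstein} gives $E_{N,2}(f)\ge c/N$ for some $c>0$.
\end{remark}

\section{Approximation with one hyperplane per level}\label{sec:level}

The construction in \cite{BANM} spends a level of the tree on each flat piece of an approximate cell boundary. This suggests asking whether the rate survives when all nodes of a level must share one split, so that the tree uses at most $l$ hyperplanes in total. Let $E^\circ_{N,l}(f)\ge E_{N,l}(f)$ denote the best error for such trees.

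\begin{theorem}[One hyperplane per level]\label{th:level}
Let $A\subset\R^n$ be compact, let $f:A\to\R$ be $K$-Lipschitz, and let $l\ge1$, $N\ge1$ and $m>1$ be integers.
\begin{enumerate}
  \item[(i)] If $n\ge3$, then $E^\circ_{N,l}(f)\le n^{3/2}K\diam(A)\,l^{-\frac{2}{n-1}}$.
  \item[(ii)] If $n=2$ and $f$ is definable in an o-minimal expansion of the real field, then $E^\circ_{N,l}(f)\le C(N^{-m}+l^{-2})$, where $C$ depends only on $m$, $A$ and $f$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Enclose $A$ in a cube of side $\diam(A)$. Divide it into equal cubes by $\lfloor l/n\rfloor$ hyperplanes across each coordinate, and fill any unused levels with arbitrary splits. The small cubes have side at most $n\diam(A)/l$. Constants thus give an error of at most $n^{3/2}K\diam(A)/l$, and $2/(n-1)\le1$.
\end{proof}

\noindent\emph{Proof outline of (ii).}
This is the only part of the paper that uses tameness. After boundedly many cuts, a tame function of one variable is approximated by polynomials at any prescribed algebraic rate. We apply this fact first in the second variable, and then to the coefficients as functions of the first. The cuts trace boundedly many curves, which we cover by thin rectangles. The full proof is in Appendix~\ref{app:proof}.

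\section{Conclusions and limitations}

The bound \eqref{eq:source} is a consequence of Lipschitz continuity alone, and its dependence on the depth can be made exponential. The bisection tree uses all $2^l$ leaves that the class allows and does not recover the cells of $f$. Like \eqref{eq:source}, our bounds are in terms of depth. We do not claim the rate $l^{-2/(n-1)}$ for trees with only $l$ leaves.

\appendix

\section{Tame geometry and polynomials in one variable}\label{app:facts}

We list the standard facts used for Theorem~\ref{th:level}(ii).

Fix an o-minimal expansion of the real field \cite{vdD}. Its definable sets include the semialgebraic sets and are closed under first-order definitions, such as those of infima, derivatives and boundaries. Every definable subset of $\R$ has finite boundary. A family of sets or functions is \emph{definable} if it is definable jointly with its real parameters. We use two theorems \cite[Chapters~3 and~7]{vdD}.
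\begin{itemize}
  \item \emph{Piecewise smoothness.} For each $r$, a definable function on an interval is $\mathcal C^r$ outside a finite set.
  \item \emph{Uniform finiteness.} In a definable family of finite sets, the cardinalities are bounded.
\end{itemize}

We also use three facts about polynomials in one variable \cite{DL,Rivlin}.
\begin{itemize}
  \item \emph{Jackson's theorem.} If $g$ is $\mathcal C^r$ on a bounded interval $I$, $|g^{(r)}|\le M$ and $d\ge r$, then $g$ is within $c_rM|I|^rd^{-r}$ of a polynomial of degree at most $d$ on $I$.
  \item \emph{Markov's inequality.} If $\deg q\le d$, then $\|q'\|_{\infty,[0,1]}\le2d^2\|q\|_{\infty,[0,1]}$.
  \item \emph{Chebyshev interpolation.} For $d\ge2$, the Lagrange basis $L_0,\dots,L_d$ at the Chebyshev nodes $t_0,\dots,t_d\in(0,1)$ satisfies $\sum_j|L_j|\le1+\frac2\pi\log(d+1)\le d$ on $[0,1]$.
\end{itemize}

\section{Proof of Theorem~\ref{th:level}(ii)}\label{app:proof}

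Implied constants may depend on the definable families and on the exponents $\kappa$ and $m$. They never depend on the member of a family, on $d$, or on $\eps$.

\subsection{Tame functions of one variable}

The device of cutting according to the size of a high derivative, and noting that a large derivative forces a short interval, is borrowed from Bombieri and Pila \cite{BP}.

\begin{lemma}\label{lem:one}
Let $(g_s)$ be a definable family of functions $[0,1]\to[-1,1]$, and let $\kappa\ge1$ be an integer. There is a definable family of sets $Z_{s,d}\subset[0,1]$, indexed by $s$ and real $d\ge1$, each consisting of $O(1)$ points including $0$ and $1$, such that on every component $I$ of $[0,1]\setminus Z_{s,d}$:
\begin{itemize}
  \item $g_s$ is continuous;
  \item if $d>\kappa$ is an integer and $|I|>d^{-\kappa}$, then $g_s$ is within $O(d^{-\kappa})$ of a polynomial of degree at most $d$.
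\end{itemize}
\end{lemma}

\begin{proof}
Put $r=\kappa+1$ and $\lambda_j=(2r)^rd^j$ for $0\le j\le\kappa r$. Let $Z_{s,d}$ consist of $0$, $1$, the points near which $g_s$ is not $\mathcal C^r$, and the boundary points of the sets $\{|g_s^{(r)}|>\lambda_j\}$. This is a definable family of finite sets, so its cardinalities are bounded.

On $I$, each inequality $|g_s^{(r)}|>\lambda_j$ holds everywhere or nowhere. An $r$-th difference of $g_s$ in $I$, with step $h<|I|/r$, equals $h^rg_s^{(r)}(\xi)$ for some $\xi\in I$ and has absolute value at most $2^r$. Letting $h\to|I|/r$, we see that the $j$-th inequality implies $|I|^rd^j\le1$.

If $|I|>d^{-\kappa}$, the inequality therefore fails for $j=\kappa r$. Let $j$ be the first index for which it fails. Then
\[
  |I|^r\sup_I|g_s^{(r)}|\le|I|^r\lambda_j\le(2r)^rd,
\]
because $|I|\le1$ if $j=0$, and $|I|^rd^{j-1}\le1$ otherwise. Jackson's theorem gives the error $O(d^{1-r})=O(d^{-\kappa})$.
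\end{proof}

\subsection{Thin rectangles along a tame curve}

In this subsection and the next, $f:\R^2\to[-1,1]$ is definable and $1$-Lipschitz. The rectangles below have the proportions $\sqrt\eps\times\eps$ that are familiar from the approximation of edges in images \cite{Donoho,CM}.

\begin{lemma}\label{lem:curve}
Let $(\phi_s)$ be a definable family of functions $[0,1]\to[0,1]$, and let $0<\eps\le1$. The points within distance $\eps$ of the graph of $\phi_s$ can be covered by $O(\eps^{-1/2})$ open rectangles, on each of which $f$ is within $O(\eps)$ of an affine function.
\end{lemma}

\begin{proof}
Let $\gamma(x)=(x,\phi_s(x),f(x,\phi_s(x)))$ and $\tau=\gamma'/\|\gamma'\|$. Remove from $[0,1]$ its endpoints and the points near which $\gamma$ is not $\mathcal C^2$. For each of the six coordinates of $\gamma$ and $\tau$, also remove the boundary of the set where its derivative is positive. This removes $O(1)$ points, and the six coordinates are monotone on each remaining interval. They take values in $[-1,1]$. So after removing $O(\eps^{-1/2})$ further points, each of them varies by at most $\sqrt\eps$ on each remaining interval.

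For a removed point $x$, take the square of side $4\eps$ centered at $(x,\phi_s(x))$, and approximate $f$ there by a constant.

Over a remaining interval, $\gamma$ has length at most $3\sqrt\eps$ and $\tau$ varies by $O(\sqrt\eps)$. Let $\Gamma$ be the graph of $\phi_s$ over this interval. Fix $z_0\in\Gamma$, and let $(u,v)\in\R^2\times\R$ be the corresponding value of $\tau$. Integrating $\tau$ with respect to arclength shows that for each $z\in\Gamma$ there is a real $\sigma$ with
\[
  z=z_0+\sigma u+O(\eps),\qquad f(z)=f(z_0)+\sigma v+O(\eps).
\]
Since $f$ is $1$-Lipschitz, $|v|\le\|u\|$. Hence the affine function
\[
  q(z)=f(z_0)+v\,u^\top(z-z_0)/\|u\|^2
\]
is $1$-Lipschitz, and $f-q=O(\eps)$ on $\Gamma$. The smallest rectangle that contains $\Gamma$ and has a side parallel to $u$ has width $O(\eps)$ across $u$. Enlarge it by $2\eps$ on all sides. Since $\Gamma$ is connected, every point of the enlarged rectangle is within $O(\eps)$ of $\Gamma$. Thus $f-q=O(\eps)$ on it.
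\end{proof}

\subsection{The arrangement of lines}

\begin{proposition}\label{prop:lines}
Let $m\ge2$ be an integer. For every sufficiently large integer $d$, there are $O(d^m)$ lines such that, on each component of their complement in $(0,1)^2$, the function $f$ is within $O(d^{-2m})$ of a polynomial of degree at most $3d^2$.
\end{proposition}

\begin{proof}
Put $\eps=d^{-2m}$.

\emph{The second variable.} Apply Lemma~\ref{lem:one} with $\kappa=2m+1$ to the family $f(x,\cdot)$, $x\in[0,1]$. List the points of $Z_{x,d}$ as $0=\phi_0(x)\le\dots\le\phi_k(x)=1$, repeating the last one so that $k$ is independent of $x$ and $d$. For $i<k$, set
\[
  w_i=\phi_{i+1}-\phi_i,\qquad \rho_i=\frac{\eps}{\max(w_i,\eps)},\qquad c_{ij}(x)=f\bigl(x,\phi_i(x)+t_jw_i(x)\bigr).
\]
If $w_i(x)\ge\eps$, then $f(x,\cdot)$ is within $O(\eps/d)$ of a polynomial of degree at most $d$ on $(\phi_i(x),\phi_{i+1}(x))$. Chebyshev interpolation reproduces that polynomial and has norm at most $d$. So, for $y$ in this interval,
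\begin{equation}\label{eq:interp}
  f(x,y)=\sum_{j=0}^dc_{ij}(x)L_j(t)+O(\eps),\qquad t=\frac{y-\phi_i(x)}{w_i(x)}=\frac{(y-\phi_i(x))\rho_i(x)}{\eps}.
\end{equation}

\emph{The first variable.} The $O(d)$ functions $\phi_i$, $\rho_i$ and $c_{ij}$ take values in $[-1,1]$. They belong to one fixed definable family, in which $d$ and $t_j$ are treated as real parameters. Apply Lemma~\ref{lem:one} to this family with $\kappa=6m$, and draw a vertical line through each of the $O(d)$ resulting points. Call a slab between consecutive lines \emph{narrow} if its width is at most $\eps$, and \emph{wide} otherwise. On a wide slab, all these functions are continuous and within $O(\eps^3)$ of polynomials $\tilde\phi_i$, $\tilde\rho_i$ and $\tilde c_{ij}$ of degree at most $d$.

\emph{The other lines.} In each narrow slab, choose an abscissa $x_0$ and draw the horizontal lines $y=\phi_i(x_0)$. Apply Lemma~\ref{lem:curve} to $\phi_0,\dots,\phi_k$, and draw the four lines bounding each rectangle. In total we have drawn $O(d+\eps^{-1/2})=O(d^m)$ lines. Let $P$ be a component of their complement in $(0,1)^2$. There are three cases.

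If $P$ meets one of the rectangles, it is contained in that rectangle, and an affine function suffices.

If $P$ lies in a narrow slab, then $|f(x,y)-f(x_0,y)|\le\eps$ on $P$, and $y$ stays in one interval $(\phi_i(x_0),\phi_{i+1}(x_0))$. On this interval, $f(x_0,\cdot)$ is within $O(\eps)$ of a polynomial of degree at most $d$. This was shown above if $w_i(x_0)\ge\eps$, and a constant works otherwise.

In the remaining case, $P$ lies in a wide slab, and each of its points is at distance more than $\eps$ from the graphs of $\phi_0,\dots,\phi_k$. By continuity and connectedness, there is one index $i$ with $\phi_i(x)+\eps<y<\phi_{i+1}(x)-\eps$ throughout $P$. Thus \eqref{eq:interp} holds on $P$, with $t\in[\eps,1-\eps]$. Define the polynomials
\[
  \tilde t=\frac{(y-\tilde\phi_i(x))\tilde\rho_i(x)}{\eps},\qquad p(x,y)=\sum_{j=0}^d\tilde c_{ij}(x)L_j(\tilde t).
\]
Then $\deg p\le d+2d^2\le3d^2$. On $P$ we have $\tilde t-t=O(\eps^2)$, so $\tilde t\in[0,1]$ when $d$ is large. Markov's inequality gives $|L_j'|\le2d^3$ on $[0,1]$. Comparing $p$ with \eqref{eq:interp}, and using $\eps\le d^{-4}$, we obtain
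\[
  |f-p|\le O(\eps)+O(d\eps^3)+O(d^4\eps^2)=O(\eps)\quad\text{on }P.\qedhere
\]
\end{proof}

\subsection{Proof of the planar bound}

\begin{proof}[Proof of Theorem~\ref{th:level}(ii)]
Extend $f$ to $\R^2$ by McShane's formula $z\mapsto\inf_{z'\in A}\bigl(f(z')+K\|z-z'\|\bigr)$ \cite{McShane}, and truncate at $\pm\|f\|_{\infty,A}$. The result is definable and $K$-Lipschitz. After translating and rescaling, we may assume that $A\subset(0,1)^2$ and that $f:\R^2\to[-1,1]$ is $1$-Lipschitz.

Suppose that Proposition~\ref{prop:lines} holds for all integers $d\ge d_0$, with at most $Bd^m$ lines, where $d_0$ is a positive integer. Put
\[
  D=\min\bigl\{(l/B)^{1/m},\,(N/3)^{1/2}\bigr\},\qquad\text{so that}\qquad D^{-2m}\le B^2l^{-2}+3^mN^{-m}.
\]
It suffices to show that $E^\circ_{N,l}(f)=O(D^{-2m})$. If $D<d_0$, the zero function does this. Otherwise, apply the proposition with $d=\lfloor D\rfloor\ge D/2$. It gives at most $l$ lines, polynomials of degree at most $N$, and an error of $O(D^{-2m})$ off the lines. Use one line per level, with repetitions if necessary.

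It remains to treat points on the lines. Choose a vector $e$ parallel to none of them, and write each line as $a^\top z=b$ with $a^\top e>0$. For $z\in A$ and all small $\delta>0$, the point $z+\delta e$ lies in $(0,1)^2$, on no line, and in the same piece as $z$. The points of that piece that lie in $(0,1)^2$ and on no line form a convex set, hence a single component $P$. So $z$ is in the closure of $P$, and the estimate on $P$ holds at $z$ by continuity.
\end{proof}

\end{document}
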